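# Syntax-Blind PAC Learning of EL Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that return most specific or most general fitting $\mathcal{EL}$-concepts are known not to be sample-efficient PAC learners. We ask whether this extends to all algorithms that are *syntax-blind*, meaning that their choice depends only on the subsumption order among the fittings, up to isomorphism. Without ontologies, it does not. We construct a randomized syntax-blind algorithm whose sample size is quadratic in the size of the target; we make no efficiency claim for its running time. The quadratic dependence is optimal for bounds that are independent of the example size, when the signature may grow with the target. We further prove that no deterministic syntax-blind algorithm is sample-efficient, and that randomization no longer helps when subsumption is taken relative to a certain fixed ontology with one axiom.

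## 1 Introduction

A collection of labeled data examples is usually fitted by many description logic (DL) concepts, and a learning algorithm has to choose one. It may choose by syntax, for instance by taking a shortest fitting. It may also choose by logical strength, for instance by taking the most specific or the most general fitting. For the DL $\mathcal{EL}$, ten Cate, Funk, Jung and Lutz [2023a] showed that this decision matters for generalization in the sense of PAC learning [Valiant, 1984]. Their *bounded fitting* algorithms return shortest fittings. For a target of size $s$ over a signature $\Sigma$, and for fixed accuracy and confidence, they need $O(s\log|\Sigma|)$ examples. No polynomial number of examples suffices for algorithms that return most specific or most general fittings.

The purpose of this paper is to determine how far this negative result extends. The two extremal fittings are the simplest ones that can be described in terms of subsumption, but there are many other descriptions. One could take a random maximal fitting, or a fitting halfway between the extremes, or inspect the entire shape of the order. We treat all such rules at once. We call an algorithm *syntax-blind* if it behaves as though it were given only the fittings as an unlabeled partial order.

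One would expect such algorithms to fail. For propositional formulas over a fixed set of variables, the fittings form a Boolean algebra whose atoms correspond to the unseen truth assignments, so a syntax-blind learner must treat all unseen assignments alike.

Our main result is that $\mathcal{EL}$ without ontologies behaves differently. There is a randomized syntax-blind fitting algorithm that achieves error $\epsilon$ with confidence $1-\delta$ from

$$O\Big(\frac{s^2+s\log|\Sigma|+\log(1/\delta)}{\epsilon}\Big)$$

examples. The reason is that intervals of the subsumption order retain information about the size of their endpoints. A large fitting can look like a small one, but only few large fittings can do so when compared with a given small target.

We next show that the loss relative to bounded fitting is unavoidable. With $s$ concept names and a role name available, and with examples of size exponential in $s$, every syntax-blind algorithm needs $\Omega(s^2/\epsilon)$ examples.

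As our final contribution, we show that both assumptions of the positive result are needed. Deterministic syntax-blind algorithms are never sample-efficient. Randomized ones are not sample-efficient either if the order is subsumption relative to the ontology $\{\top\sqsubseteq\exists r_0.\top\sqcap\exists r_1.\top\}$, even when the target is a concept name. All our lower bounds are unconditional.

Proofs that are omitted from the main text are given in the appendix.

**Related Work.** The failure of extremal fittings to generalize has been extended to conjunctive queries [ten Cate et al., 2023b] and to fragments of $\mathcal{ALC}$ [Funk et al., 2025]. The latter paper also identifies two fragments, both different from $\mathcal{EL}$, in which bounded fitting itself returns an extremal fitting. Bounded fitting for more expressive DLs is studied in [Funk et al., 2026]. These works analyze particular selection criteria. We are not aware of earlier bounds for the class of all criteria that are based on subsumption.

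The ordered set of fittings is a version space in the sense of Mitchell [1982]. Its extremal elements are investigated in [ten Cate et al., 2023c; Ryzhikov et al., 2026]. Kriegel [2018; 2021] proved that the $\mathcal{EL}$ subsumption order is a distributive lattice, characterized its neighbor relation, and observed that ontologies can disrupt that relation. We use this structure together with Birkhoff's [1937] representation of finite distributive lattices. Our Lemma 4 extends Lemma 2 of [ten Cate et al., 2023a], which bounds the size of downward neighbors, from single steps to arbitrary intervals. The examples in our lower bounds are inspired by the simulation duals of that paper.

## 2 Preliminaries

**Concepts, Ontologies, Queries.** $\mathcal{EL}$-concepts are built from $\top$ and concept names using conjunction $C\sqcap D$ and existential restriction $\exists r.C$, where $r$ is a role name. We regard them as queries and call them *ELQs*. A *signature* is a finite set of concept and role names, and an *ontology* is a finite set of inclusions $C\sqsubseteq D$. We write $\sqsubseteq$ for subsumption without an ontology and $\sqsubseteq_{\mathcal O}$ for subsumption w.r.t. $\mathcal O$. If $p\sqsubseteq q$, then $q$ is a *generalization* of $p$. Equivalent ELQs are identified. The ontology is empty unless one is mentioned.

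An *example* is a pair $(\mathcal D,a)$, where $\mathcal D$ is a finite set of assertions $A(b)$ and $r(b,c)$, and $a$ is an individual of $\mathcal D$. Its size is the number of assertions. An ELQ *holds* in $(\mathcal D,a)$ w.r.t. $\mathcal O$ if $a$ satisfies it in all models of $\mathcal D$ and $\mathcal O$. Reading an ELQ $q$ as a tree gives an example $e(q)$, and $p$ holds in $e(q)$ iff $q\sqsubseteq p$.

An *atom* is a concept name or an existential restriction. We use the following standard facts [Baader et al., 1999; Küsters, 2001].

- A conjunction of atoms is subsumed by an atom $x$ iff one of its members is.
- A concept name is comparable with no other atom, and $\exists r.C\sqsubseteq\exists r'.D$ iff $r=r'$ and $C\sqsubseteq D$.
- By deleting redundant conjuncts, every ELQ can be brought into a unique *reduced form*, in which all conjunctions consist of pairwise incomparable atoms.

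The *conjuncts* of $q$ are the top-level atoms of its reduced form. The *size* $|q|$ is the number of occurrences of concept and role names in that form, so $|\top|=0$. A generalization of $q$ uses only symbols from $q$ and has no larger quantifier depth. Hence $q$ has finitely many generalizations.

Let $\mathsf{At}(q)$ be the set of atoms $x$ with $q\sqsubseteq x$. By the above facts, $\mathsf{At}(p\sqcap q)=\mathsf{At}(p)\cup\mathsf{At}(q)$, and $p\sqsubseteq q$ iff $\mathsf{At}(p)\supseteq\mathsf{At}(q)$. The sets $\mathsf{At}(q)$ are exactly the finite sets of atoms that are closed under passing to more general atoms. The conjuncts of $q$ are the $\sqsubseteq$-minimal elements of $\mathsf{At}(q)$.

**Orders.** Sets of ELQs are ordered by $\sqsubseteq$, so more specific means lower. We write $[p,q]$ for $\{u\mid p\sqsubseteq u\sqsubseteq q\}$. A *down-set* of a poset is a subset that is closed downwards. A *lower cover* of $x$ is a maximal element among those strictly below $x$. For a finite poset $P$ and $x\in P$, let $P_x=\{y\in P\mid x\le y\}$. Let $\mathsf{Irr}(P)$ be the subposet of elements that have exactly one lower cover in $P$.

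**Fitting.** An ELQ *fits* a collection $E$ of labeled examples if it holds in all positive examples and in no negative one. The poset of fitting ELQs is denoted $V(E)$. It is closed under $\sqcap$, and it contains $[p,q]$ whenever it contains $p$ and $q$. Likewise, $V_{\mathcal O}(E)$ is the set of ELQs that fit $E$ w.r.t. $\mathcal O$, taken modulo $\mathcal O$-equivalence and ordered by $\sqsubseteq_{\mathcal O}$. A *fitting algorithm* returns a fitting whenever there is one, and need not terminate otherwise.

**PAC Learning.** We follow [ten Cate et al., 2023a]. Given a target $t$ and a distribution $\mu$ on examples, the *error* of $h$ is the probability that $h$ and $t$ disagree on an example drawn from $\mu$. Let $m$ be a function of $1/\epsilon$, $1/\delta$, $|\Sigma|$, $s$, $s_E$ and the size of the ontology. An algorithm has *sample size* $m$ if the following holds for all targets over $\Sigma$ of size at most $s$ and all distributions on $\Sigma$-examples of size at most $s_E$. When given $m$ or more independent examples labeled by the target, the algorithm has error at most $\epsilon$ with probability at least $1-\delta$. This probability includes the random choices of the algorithm. The algorithm is *sample-efficient* if it has a polynomial sample size. We assume throughout that $s\ge1$ and $|\Sigma|\ge2$.

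## 3 Syntax-Blind Fitting and Generalization

Call a collection $E$ *admissible* if it has a fitting and contains a positive example. The second condition ensures that fittings use only finitely many symbols.

**Definition 1.** A possibly randomized fitting algorithm $\mathfrak A$ is *syntax-blind* if for all admissible $E,E'$, all order isomorphisms $f\colon V(E)\to V(E')$, and all $q\in V(E)$,

$$\Pr[\mathfrak A(E')=f(q)]=\Pr[\mathfrak A(E)=q].$$

Being *syntax-blind w.r.t. $\mathcal O$* is defined in the same way, with $V_{\mathcal O}$ in place of $V$.

**Example 1.** Let $E$ consist of the positive example $e(A\sqcap B)$ and the negative example $e(\exists r.\top)$. Its fittings are $A$, $B$ and their conjunction. Let $E'$ consist of the positive example $e(A\sqcap\exists r.B)$ and the negative examples $e(A)$ and $e(\exists r.\top)$. Its fittings are $A\sqcap\exists r.\top$, $\exists r.B$ and their conjunction. The two posets are isomorphic. On both inputs, a syntax-blind algorithm returns the two maximal fittings with equal probability. A deterministic one must therefore return their conjunction.

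Being most specific and being most general are preserved by isomorphisms, whereas being shortest is not. Nevertheless, the following holds.

**Theorem 1.** *There is a randomized syntax-blind fitting algorithm for ELQs without ontologies that has sample size*
$$O\big(\tfrac1\epsilon\,(s^2+s\log|\Sigma|+\log\tfrac1\delta)\big).$$

The proof occupies the rest of this section. We compare two ELQs $p$ and $g$ by means of the poset

$$\Delta(p,g)=\mathsf{At}(p)\setminus\mathsf{At}(g),$$

which is a down-set of $\mathsf{At}(p)$. Note that $\Delta(p,g)=\Delta(p\sqcap g,g)$. The following form of Birkhoff's representation lets us recover this poset from the order.

**Lemma 1.** *Let $W$ be a non-empty down-set of $[p,\top]$, and let $Z=\bigcup_{u\in W}\Delta(p,u)$. There is an isomorphism $\iota\colon\mathsf{Irr}(W)\to Z$ such that, for all $u\in W$,*
$$\Delta(p,u)=\{\iota(v)\mid v\in\mathsf{Irr}(W),\ v\sqsubseteq u\}.$$

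*Proof.* The map $u\mapsto\Delta(p,u)$ is an isomorphism from $[p,\top]$ to the down-sets of $\mathsf{At}(p)$, ordered by inclusion. The lower covers of a down-set are obtained by deleting one maximal element. Thus a down-set has exactly one lower cover iff it is of the form ${\downarrow}z=\{x\in\mathsf{At}(p)\mid x\sqsubseteq z\}$. Since $W$ is a down-set, its elements have the same lower covers in $W$ as in $[p,\top]$, and ${\downarrow}z$ is in the image of $W$ iff $z\in Z$. Put $\iota(v)=z$ when $\Delta(p,v)={\downarrow}z$. ∎

Applying the lemma to $p\sqcap g$ and $W=[p\sqcap g,g]$ gives

$$\Delta(p,g)\cong\mathsf{Irr}([p\sqcap g,g]).\tag{1}$$

If $p$ and $g$ fit $E$, then $p\sqcap g$ is their greatest lower bound in $V(E)$, and the interval in (1) lies in $V(E)$. A syntax-blind algorithm may therefore use the isomorphism type of $\Delta(p,g)$.

We now define a number $\kappa(P)$ for every finite poset $P$ by

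$$\kappa(P)=\sum_{x\text{ minimal in }P}\big(1+\kappa(\mathsf{Irr}(P_x))\big).$$

The recursion terminates because $x\notin\mathsf{Irr}(P_x)$. The value depends only on the isomorphism type of $P$. For instance, $\mathsf{At}(\exists r.(A\sqcap B))$ is a four-element diamond. Applying $\mathsf{Irr}$ leaves its two incomparable middle elements, so $\kappa=1+2=3$, which is the size of the concept.

In general, let $P$ be a down-set of $\mathsf{At}(p)$. Its minimal elements are the conjuncts of $p$ that lie in $P$. For such an element $x=\exists r.C$, the map $u\mapsto\exists r.u$ is an isomorphism from

$$W=\{u\in[C,\top]\mid\exists r.u\in P\}$$

to $P_x$, and $W$ is a non-empty down-set of $[C,\top]$. Put $P/x=\bigcup_{u\in W}\Delta(C,u)$. This is a down-set of $\mathsf{At}(C)$, and $\mathsf{Irr}(P_x)\cong P/x$ by Lemma 1. If $x$ is a concept name, put $P/x=\emptyset$. Then

$$\kappa(P)=\sum_{x\in P,\ x\text{ a conjunct of }p}\big(1+\kappa(P/x)\big).\tag{2}$$

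**Lemma 2.** *If $P\subseteq P'$ are down-sets of $\mathsf{At}(p)$, then $\kappa(P)\le\kappa(P')\le\kappa(\mathsf{At}(p))=|p|$.*

*Proof.* Use (2) and induction on $|p|$. For the inequalities, note that $P/x\subseteq P'/x$ for each conjunct $x\in P$. For the equality, note that $\mathsf{At}(p)/\exists r.C=\mathsf{At}(C)$. ∎

We need a partial converse: if $g$ and $\kappa(\Delta(p,g))$ are small, then so is $p\sqcap g$. Call an atom $y$ *critical for* $g$ if $y\notin\mathsf{At}(g)$, but all strictly more general atoms are in $\mathsf{At}(g)$. The queries $g\sqcap y$ with $y$ critical are the downward neighbors of $g$. The size bound in the next lemma is essentially known [ten Cate et al., 2023a]. Appendix A proves it together with the counting bound.

**Lemma 3.** *Every atom that is critical for $g$ has size at most $|g|+1$. For every signature $\Gamma$, at most $|\Gamma|\cdot4^{|g|}/(|g|+1)$ atoms over $\Gamma$ are critical for $g$.*

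**Lemma 4.** *Let $|g|\le n$ and $k\ge0$. Every $p\sqsubseteq g$ with $\kappa(\Delta(p,g))\le k$ satisfies $|p|<(k+1)(n+1)$. Over a non-empty signature $\Gamma$, there are at most $(|\Gamma|\cdot4^{n+1})^k$ such $p$.*

*Proof.* We define a *code of $p$ relative to $g$* by recursion on the depth of $p$. It is an ordered forest whose nodes are labeled with atoms.

Let $P=\Delta(p,g)$. Then $p$ is the conjunction of $g$ and the minimal elements of $P$. The code has one tree for each such element $x$. Choose a maximal element $y$ of $P_x$ as the label of its root. Every atom strictly above $y$ is in $\mathsf{At}(p)\setminus P$, so $y$ is critical for $g$.

- If $x$ is a concept name, then $y=x$ and the root has no children.
- If $x=\exists r.C$, then $y=\exists r.G$ with $C\sqsubseteq G$, and $|G|\le|g|$ by Lemma 3. Below the root we place the code of $C$ relative to $G$.

In the second case $\Delta(C,G)\subseteq P/x$, and thus $\kappa(\Delta(C,G))\le\kappa(P/x)$ by Lemma 2. By (2) and induction, the code has at most $\kappa(P)\le k$ nodes.

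We can recover $p$ from $g$ and the code. A node labeled with a concept name stands for that name. A node labeled $\exists r.G$ stands for $\exists r.(G\sqcap x_1\sqcap\dots\sqcap x_j)$, where its children stand for $x_1,\dots,x_j$. Every label has size at most $n+1$, so $|p|\le n+k(n+1)$.

There are at most $4^k$ ordered forests with at most $k$ nodes. If we choose labels from the top down, each label is critical for an already determined ELQ of size at most $n$. It uses only symbols of $p$. Lemma 3 thus leaves at most $|\Gamma|4^n$ choices per node. ∎

Lemma 4 will limit the ways in which a hypothesis can be too specific. The next lemma will limit the ways in which it can be too general.

**Lemma 5.** *For every finite poset $Q$ and ELQ $p$, there are at most $|p|!$ order embeddings of $Q$ into $\mathsf{At}(p)$ whose image is a down-set.*

*Proof.* We use induction on $|p|$. Let $f$ be such an embedding, with image $P$, and let $c$ be the number of conjuncts of $p$. The minimal elements of $Q$ are mapped injectively to conjuncts of $p$, for which there are at most $c!$ possibilities. Fix one. Since the sets $Q_x$ with $x$ minimal cover $Q$, it remains to count the restrictions of $f$ to these sets.

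If $f(x)$ is a concept name, then $Q_x=\{x\}$. Suppose that $f(x)=\exists r.C$, and write $f(y)=\exists r.u_y$ for $y\in Q_x$. Then $y\mapsto u_y$ is an isomorphism from $Q_x$ to a down-set of $[C,\top]$. Composing it with $\iota$ from Lemma 1 gives an embedding $f_x$ of $\mathsf{Irr}(Q_x)$ onto the down-set $P/f(x)$ of $\mathsf{At}(C)$. Moreover,

$$\Delta(C,u_y)=\{f_x(v)\mid v\in\mathsf{Irr}(Q_x),\ v\le y\}.$$

Hence $f_x$ determines $f$ on $Q_x$. By induction, there are at most $|C|!$ choices for $f_x$.

Let $C$ range over the fillers of the existential conjuncts $\exists r.C$ of $p$. The total is at most $c!\prod|C|!\le(c+\sum|C|)!=|p|!$. ∎

For a poset $P$ of the form $\Delta(\cdot,\cdot)$, let $\tau(P)$ be the least $|g|$ such that $P\cong\Delta(p,g)$ for some ELQs $p,g$, over any signature. Define the *apparent size of $h$ against $t$* by

$$\alpha(h,t)=\max\{\kappa(\Delta(h,t)),\ \tau(\Delta(t,h))\}.$$

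By Lemma 2 and the definition of $\tau$, we have $\alpha(h,t)\le|h|$. The key fact is that few queries appear small against a small $t$.

**Proposition 1.** *Let $t$ be an ELQ over $\Sigma$ with $|t|\le s$. At most $|\Sigma|^s\cdot2^{O(s^2)}$ ELQs $h$ over $\Sigma$ satisfy $\alpha(h,t)\le s$.*

*Proof.* We have $\mathsf{At}(h)=\mathsf{At}(h\sqcap t)\setminus\Delta(t,h)$, so $h$ is determined by $h\sqcap t$ and $\Delta(t,h)$. Since $\kappa(\Delta(h\sqcap t,t))\le s$, Lemma 4 leaves at most $(|\Sigma|4^{s+1})^s$ possibilities for $h\sqcap t$.

We next count the possible isomorphism types of $\Delta(t,h)$. As $\tau(\Delta(t,h))\le s$, there are $p,g$ with $\Delta(t,h)\cong\Delta(p,g)$ and $|g|\le s$. Replacing $p$ with $p\sqcap g$, we may assume $p\sqsubseteq g$. By Lemma 2,

$$\kappa(\Delta(p,g))=\kappa(\Delta(t,h))\le|t|\le s.$$

Lemma 4 gives $|p|<(s+1)^2$. After renaming, $p$ and $g$ are thus over a fixed signature $\Gamma$ with $(s+1)^2$ concept names and as many role names. There are at most $(4|\Gamma|)^s$ choices for $g$. For each of them, Lemma 4 leaves at most $(|\Gamma|4^{s+1})^s$ choices for $p$. This gives $2^{O(s^2)}$ isomorphism types.

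Finally, $\Delta(t,h)$ is a down-set of $\mathsf{At}(t)$. By Lemma 5, at most $s!$ such down-sets have any given isomorphism type. ∎

*Proof of Theorem 1.* For admissible $E$ and $h\in V(E)$, put

$$\nu_E(h)=\max\{\alpha(h,t)\mid t\in V(E),\ \kappa(\Delta(t,h))\le\alpha(h,t)\}.$$

The choice $t=h$ qualifies, so $0\le\nu_E(h)\le|h|$. The side condition on $t$ serves to make $\nu_E$ computable. Our algorithm returns a uniformly random fitting that minimizes $\nu_E$. If $E$ has no positive example, it instead returns a concept name that does not occur in $E$.

We first show that

$$\alpha(h,t)\le|t|\quad\text{for every minimizer }h\text{ and every }t\in V(E).\tag{3}$$

If $t$ satisfies the side condition, then $\alpha(h,t)\le\nu_E(h)\le\nu_E(t)\le|t|$. Otherwise $\alpha(h,t)<\kappa(\Delta(t,h))\le|t|$.

*The algorithm is effective.* All fittings use only symbols from $E$. The values $\kappa$ are computable. So is $\tau(\Delta(t,h))$: it suffices to try $|g|\le|h|$ and $p\sqsubseteq g$, and Lemma 4 then bounds $|p|$, leaving finitely many pairs up to renaming. Every $t$ that contributes to $\nu_E(h)$ satisfies $\kappa(\Delta(t,h))\le|h|$. By Lemma 4, it generalizes a query $t\sqcap h$ of size less than $(|h|+1)^2$. These $t$ can be listed, so $\nu_E(h)$ is computable. To find the minimizers, first find some fitting $t_0$ by enumeration. By (3) and Lemma 4, each minimizer generalizes a query of size less than $(|t_0|+1)^2$. Hence the minimizers form a finite set that can be computed.

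*The algorithm is syntax-blind.* By (1), every isomorphism $V(E)\to V(E')$ preserves the isomorphism types of all posets $\Delta(h,t)$. It therefore preserves $\alpha$ and $\nu$, and maps minimizers bijectively to minimizers.

*The algorithm generalizes.* The target $t$ fits every sample. By (3), each output on a sample with a positive example lies in the set counted in Proposition 1. That set does not depend on the sample. The outputs on all other samples are concept names, which define at most $|\Sigma|+1$ classifiers on $\Sigma$-examples. So the output always belongs to a fixed set $H$ of $|\Sigma|^s2^{O(s^2)}$ classifiers. As in [Blumer et al., 1987], the probability that a member of $H$ with error above $\epsilon$ fits $m$ examples is at most $|H|\exp(-\epsilon m)$. This is at most $\delta$ once $m\ge(\ln|H|+\ln(1/\delta))/\epsilon$. ∎

We remark that the guarantee holds for every way of choosing among the minimizers. Randomness is needed only to make that choice symmetric.

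## 4 Lower Bounds

Our lower bounds hide atoms of the target among *decoys*. These are atoms that hold in all positive examples of the sample, but fail in some unseen ones. We arrange that the order cannot tell the two kinds of atoms apart.

Let $U_1,\dots,U_n$ be finite, non-empty, pairwise disjoint sets of atoms. We say that a poset of fittings *has blocks $U_1,\dots,U_n$ over $g$* if the map $S\mapsto g\sqcap\bigsqcap S$ is an isomorphism onto it from the sets $S\subseteq\bigcup_iU_i$ that meet every $U_i$, ordered by $\supseteq$.

**Lemma 6.** *Suppose that the poset of fittings of an admissible collection has blocks $U_1,\dots,U_n$. Let $S$ correspond to the output of an algorithm that is syntax-blind for this order. Then $\Pr[S\cap U_i=\{x\}]\le1/|U_i|$ for all $i$ and all $x\in U_i$. If the algorithm is deterministic, then $S=\bigcup_iU_i$.*

*Proof.* Every permutation of $U_i$ induces an automorphism of the poset. The disjoint events $S\cap U_i=\{x\}$ are thus equally likely. In the deterministic case, $S\cap U_i$ is non-empty and fixed by all permutations of $U_i$. ∎

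We start with the optimality of the quadratic term in Theorem 1.

**Theorem 2.** *There are constants $c>0$ and $s_0$ with the following property. Let $\mathfrak A$ be a syntax-blind fitting algorithm, let $s\ge s_0$ and $0<\epsilon\le1/4$, and let $\Sigma$ contain a role name and at least $s$ concept names. Then there are a target over $\Sigma$ of size at most $s$, a distribution on $\Sigma$-examples of size $2^{O(s)}$, and an $m\ge cs^2/\epsilon$ such that, on $m$ examples, $\mathfrak A$ has error above $\epsilon$ with probability above $1/2$.*

The decoys are supplied by the following lemma, proved in Appendix B.

**Lemma 7.** *For every power of two $n\ge2$, there are an ELQ $G$ over $\{r,A,B\}$ with $|G|\le29n$ and at most two conjuncts, and a set $Y$ of $2^n$ existential restrictions over $\{r,A,B\}$ that are critical for $G$. No member of $Y$ is subsumed by a conjunct of $G$.*

*Proof of Theorem 2.* Let $n$ be the largest power of two with $30n\le s$. Take $G$ and $Y$ from Lemma 7, and split $Y$ into sets $Y_1,\dots,Y_n$ of equal size. With further concept names $A_1,\dots,A_n$, the target is

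$$t=G\sqcap A_1\sqcap\dots\sqcap A_n.$$

Let $M=\mathsf{At}(t)\cup Y$. By Lemma 7, $M$ is closed under passing to more general atoms, and its minimal elements are the conjuncts of $G$, the names $A_i$, and the members of $Y$. For a set $X$ of minimal elements, let $e_X=e(\bigsqcap(M\setminus X))$. This example has size $2^{O(n)}$, and $q$ holds in it iff $\mathsf{At}(q)\subseteq M\setminus X$.

The distribution is as follows.

- With probability $1/2$, draw uniformly from the negative examples $e_{\{z\}}$, for $z$ a conjunct of $G$, and $e_{\{A_i\}\cup Y_i}$, for $1\le i\le n$.
- With probability $1/2$, draw a positive example $e_X$, where $X\subseteq Y$ contains each member of $Y$ independently with probability $\gamma=4\epsilon/n$.

Draw a sample $E$ of size $m=\lfloor n^2/(16\epsilon)\rfloor$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\epsilon$ and $\mathfrak A$. There are at most $n+2$ negative examples and $m\ge n^2/4-1$. So with probability $1-o(1)$, the sample contains all of them and at least one positive example.

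Say that $y\in Y$ *survives* if it holds in all positive examples of $E$. Given the number of positive draws, the members of $Y$ survive independently, each with probability at least

$$(1-\gamma)^m\ge4^{-\gamma m}\ge2^{-n/2}.$$

The number of survivors in $Y_i$ is then binomial with mean at least $2^{n/2}/n$. By Chebyshev's inequality and a union bound, every $Y_i$ has at least $n^2$ survivors with probability $1-o(1)$.

Assume that all these events occur. Let $U_i$ consist of $A_i$ and the survivors in $Y_i$. An ELQ $q$ holds in all positive examples iff $\mathsf{At}(q)\subseteq\mathsf{At}(G)\cup\bigcup_iU_i$. Such a $q$ fails in all negative examples iff $\mathsf{At}(q)$ contains the conjuncts of $G$ and meets every $U_i$. Since $\mathsf{At}(G\sqcap\bigsqcap S)=\mathsf{At}(G)\cup S$ for all $S\subseteq\bigcup_iU_i$, the poset $V(E)$ has blocks $U_1,\dots,U_n$ over $G$.

By Lemma 6, with probability at least $1-1/n$ the output has a conjunct from every $Y_i$. In that case its error is at least

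$$\tfrac12\big(1-(1-\gamma)^n\big)\ge\tfrac12\big(1-\exp(-4\epsilon)\big)>\epsilon.\qquad∎$$

The other two terms in Theorem 1 are needed by every learner. Conjunctions of at most $s$ out of $N\ge s$ concept names have VC-dimension at least $s\lfloor\log_2(N/s)\rfloor$ [Littlestone, 1988]. For $\epsilon\le1/8$ and $\delta\le1/100$, learning a class of VC-dimension $d\ge2$ takes $\Omega((d+\log(1/\delta))/\epsilon)$ examples [Ehrenfeucht et al., 1989]. In this range of $\epsilon$ and $\delta$, for large $s$, and for signatures with one role name and at least $s$ concept names, Theorem 1 is therefore optimal up to a constant factor among bounds for syntax-blind algorithms that do not depend on $s_E$.

We next show that randomization cannot be avoided. Thus no rule that always singles out one fitting by its position in the order is sample-efficient.

**Theorem 3.** *No deterministic syntax-blind fitting algorithm for ELQs is sample-efficient. For $\epsilon=1/4$, $\delta=1/2$ and all large $n$, such an algorithm needs more than $2^{n-2}$ examples, with $|\Sigma|=2n+2$ and $s,s_E\in O(n^2)$.*

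The proof is in Appendix C. On the samples used for Theorems 2 and 3, all fittings have the same quantifier depth. Both theorems therefore remain true if the algorithm may also see depths, that is, if Definition 1 is required only for depth-preserving isomorphisms.

We finally turn to ontologies. Theorem 1 relies on the fact that a small query has only small downward neighbors. One inclusion is enough to destroy this, and sample-efficiency is lost with it.

**Theorem 4.** *Let $\mathcal O=\{\top\sqsubseteq\exists r_0.\top\sqcap\exists r_1.\top\}$. No fitting algorithm that is syntax-blind w.r.t. $\mathcal O$ is sample-efficient. For $\epsilon=1/(128n)$, $\delta=1/2$ and all large $n$, such an algorithm needs more than $2^n$ examples, with target $A$, signature $\{A,r_0,r_1\}$ and $s_E\in O(n^2)$.*

The proof is in Appendix D. Its decoys are paths of exponential length that end in $A$. Relative to $\mathcal O$, each of them occupies the same position among the fittings as $A$ itself.

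## 5 Conclusion and Future Work

The failure of extremal fittings to generalize extends to all deterministic syntax-blind algorithms, and under a fixed ontology also to all randomized ones. It does not extend to randomized algorithms without ontologies. There, the subsumption order among the fittings suffices for learning from quadratically many examples.

Our algorithm uses exhaustive search, and we have bounded the number of its possible outputs but have not given a polynomial bound on their size. It would be interesting to know whether a syntax-blind algorithm can always return a fitting that is only polynomially larger than a shortest one. We also leave open the exact sample size for fixed signatures and for small examples. Further questions are which ontologies admit sample-efficient syntax-blind learning, and whether Theorem 1 extends to inverse roles or to conjunctive queries.

## A Proof of Lemma 3

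We use induction on $n=|g|$, simultaneously for all $\Gamma$. We begin with a description of critical atoms in the style of [Kriegel, 2021].

Atoms of size one are concept names or of the form $\exists r.\top$. They satisfy the size bound, and at most $|\Gamma|$ of them are over $\Gamma$. Any other critical atom is of the form $y=\exists r.C$, where $C$ has conjuncts $z_1,\dots,z_\ell$ and $\ell\ge1$.

Let $C_i$ be the ELQ with $\mathsf{At}(C_i)=\mathsf{At}(C)\setminus\{z_i\}$. Since $y$ is critical, $g\sqsubseteq\exists r.C_i$. So $g$ has a conjunct $\exists r.G_i$ with $G_i\sqsubseteq C_i$, and $G_i\not\sqsubseteq C$. Thus $\Delta(C,G_i)=\{z_i\}$. It follows that the $G_i$ are pairwise distinct, that $z_i$ is critical for $G_i$, and that $G_i\sqsubseteq z_j$ for all $j\ne i$. By induction,

$$|y|=1+\sum_i|z_i|\le1+\sum_i(|G_i|+1)\le1+n.$$

For the counting bound, let $c$ be the number of conjuncts of $g$, and let $R=|\Gamma|4^n/(n+1)$. The atoms of size one contribute at most $|\Gamma|\le2^{-n}R\le2^{-c}R$. It suffices to show that each of the at most $2^c-1$ possible sets $\{\exists r.G_1,\dots,\exists r.G_\ell\}$ also contributes at most $2^{-c}R$.

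Fix such a set. Put $n_i=|G_i|$, numbered so that $n_1\le\dots\le n_\ell$, and put $w=\sum_i(n_i+1)$. The atom $z_1$ is over $\Gamma$. For $i>1$, the atom $z_i$ generalizes $G_{i-1}$, so it is over a fixed signature of at most $n_{i-1}$ symbols. By induction, the number of choices for $z_1,\dots,z_\ell$ is at most

$$\frac{|\Gamma|4^{n_1}}{n_1+1}\prod_{i=2}^{\ell}\frac{n_{i-1}4^{n_i}}{n_i+1}\ \le\ \frac{|\Gamma|4^{w-\ell}}{n_\ell+1}\ \le\ \frac{|\Gamma|\,\ell\,4^{w-\ell}}{w}.$$

Let $d=n-w+\ell$. The other $c-\ell$ conjuncts of $g$ have total size $n-w$, so $d\ge c$. We have $\ell\le2^{\ell-1}$ and $(n+1)/w\le n-w+2\le2^{n-w+1}$. The last bound therefore equals

$$R\cdot\ell\cdot\frac{n+1}{w}\cdot4^{-d}\ \le\ R\cdot2^{d}\cdot4^{-d}\ \le\ 2^{-c}R.\qquad∎$$

## B Proof of Lemma 7

We combine critical atoms as follows.

**Claim.** *Let $y$ be critical for $H$ and $y'$ be critical for $H'$, with $H\sqsubseteq y'$ and $H'\sqsubseteq y$. Then $\exists r.(y\sqcap y')$ is critical for $\exists r.H\sqcap\exists r.H'$.*

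Neither $H$ nor $H'$ is subsumed by $y\sqcap y'$, so the atom is not in $\mathsf{At}(\exists r.H\sqcap\exists r.H')$. A strictly more general atom has the form $\exists r.C$, where $\mathsf{At}(C)\subseteq\mathsf{At}(y)\cup\mathsf{At}(y')$ and $\mathsf{At}(C)$ misses $y$ or $y'$. If it misses $y$, then $\mathsf{At}(C)\subseteq\mathsf{At}(H)$. If it misses $y'$, then $\mathsf{At}(C)\subseteq\mathsf{At}(H')$. This proves the claim.

Let $F_0=\top$ and $F_{j+1}=\exists r.(A\sqcap B\sqcap F_j)$. Every existential restriction over $\{r,A,B\}$ of depth at most $j$ generalizes $F_j$. Put $G_0=\exists r.\top$ and $Y_0=\{\exists r.A,\exists r.B\}$. Given $G_d$ and $Y_d$, put

$$\begin{aligned}
H_d&=\exists r.(A\sqcap G_d)\sqcap\exists r.(B\sqcap F_{2d+1}),\\
H'_d&=\exists r.(B\sqcap G_d)\sqcap\exists r.(A\sqcap F_{2d+1}),\\
G_{d+1}&=\exists r.H_d\sqcap\exists r.H'_d,\\
Y_{d+1}&=\{\exists r.(\exists r.(A\sqcap y)\sqcap\exists r.(B\sqcap y'))\mid y,y'\in Y_d\}.
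\end{aligned}$$

The members of $Y_d$ have depth $2d+1$. Distinct pairs $(y,y')$ give distinct reduced forms, so $|Y_d|=2^{2^d}$.

We show by induction that the members of $Y_d$ are critical for $G_d$. This is clear for $d=0$. Let $y,y'\in Y_d$. Then $y$ is critical for $A\sqcap G_d$, and $A$ is critical for $B\sqcap F_{2d+1}$. Moreover, $A\sqcap G_d\sqsubseteq A$ and $B\sqcap F_{2d+1}\sqsubseteq y$. By the claim, $u=\exists r.(A\sqcap y)$ is critical for $H_d$. Symmetrically, $u'=\exists r.(B\sqcap y')$ is critical for $H'_d$. Since $H_d\sqsubseteq u'$ and $H'_d\sqsubseteq u$, the claim shows that $\exists r.(u\sqcap u')$ is critical for $G_{d+1}$.

From $|F_j|=3j$ we obtain $|G_{d+1}|\le2|G_d|+12d+16$. With $|G_0|=1$, this gives $|G_d|\le29\cdot2^d-12d-28$.

For $n=2^d$ with $d\ge1$, take $G=G_d$ and $Y=Y_d$. Each of the at most two conjuncts of $G$ requires an element that satisfies both $A$ and $B$. For $y\in Y$, the example $e(y)$ has no such element. Hence $y$ is not subsumed by a conjunct of $G$. ∎

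## C Proof of Theorem 3

Let $n\ge2$, let $L=\{A_1,B_1,\dots,A_n,B_n\}$, and let $\Sigma=L\cup\{A,r\}$. For $S\subseteq L$, write $\langle S\rangle=\exists r.\bigsqcap S$. Put

$$L_i=L\setminus\{A_i,B_i\},\qquad G=\bigsqcap_i\langle L_i\rangle,\qquad t=G\sqcap A.$$

A *transversal* is a set $T\subseteq L$ that contains exactly one name from each pair $\{A_i,B_i\}$.

Half of the probability mass is spread uniformly over the following $2n+1$ examples, where $1\le i\le n$:

1. the positive examples $e(t\sqcap\langle L\setminus\{A_i\}\rangle\sqcap\langle L\setminus\{B_i\}\rangle)$;
2. the negative examples $e(A\sqcap\bigsqcap_{X\in L_i}\langle L\setminus\{X\}\rangle)$;
3. the negative example $e(G)$.

The other half is spread uniformly over the $2^n$ positive examples

$$e_T=e\Big(t\sqcap\bigsqcap_{X\in T}\langle L\setminus\{X\}\rangle\Big),\qquad T\text{ a transversal}.$$

The target and all examples have size $O(n^2)$. For transversals $T$ and $T'$, the atom $\langle T'\rangle$ holds in $e_T$ iff $T'\ne T$.

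With probability $1-o(1)$, a sample $E$ of size $2^{n-2}$ contains all examples from Points 1–3. Assume that it does, and let

$$U=\{A\}\cup\{\langle T\rangle\mid T\text{ a transversal},\ e_T\notin E\}.$$

An atom that holds in a positive example is $A$ or of the form $\langle S\rangle$. If $\langle S\rangle\notin\mathsf{At}(G)$, then $S$ meets every pair. If this atom also holds in all examples from Point 1, then $S$ contains no full pair, so it is a transversal. The atoms that hold in all positive examples of $E$ are thus exactly those in $\mathsf{At}(G)\cup U$.

Among these atoms, only $\langle L_i\rangle$ fails in the $i$-th example from Point 2. Indeed, $\langle S\rangle$ fails there iff $L_i\subseteq S$, and neither a transversal nor another $L_j$ includes $L_i$. Hence every fitting is subsumed by $G$. Point 3 requires in addition a conjunct from $U$. The members of $U$ are critical for $G$, so $V(E)$ has the single block $U$ over $G$.

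By Lemma 6, a deterministic syntax-blind algorithm returns $G\sqcap\bigsqcap U$. This query fails in every $e_T\notin E$. Its error is at least $\frac12\cdot\frac34>\frac14$. ∎

## D Proof of Theorem 4

Let $N=2^n$, and let $K$ be the power of two with $32n\le K<64n$. A *cell* is a binary word that consists of an $n$-bit *address* followed by a $\log_2K$-bit *value*. For $x=(x_0,\dots,x_{N-1})\in\{0,\dots,K-1\}^N$, let $w_x$ be the concatenation of the cells $(0,x_0),\dots,(N-1,x_{N-1})$. For a binary word $w=b_1\cdots b_j$, write $\exists w.A$ for $\exists r_{b_1}.\cdots\exists r_{b_j}.A$. The decoys are the atoms

$$y_x=\exists r_0.\exists w_x.A.$$

**The examples.** For $i<N$ and $c<K$, let $L_{i,c}$ be the language of non-empty sequences of cells such that:

- the first cell has address $0$;
- each cell with address $i$ has value $c$;
- each cell with address $i$ is directly followed by a cell with address $i+1$ if $i<N-1$, and is the last cell if $i=N-1$.

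Then

$$w_x\in L_{i,c}\iff x_i=c,\qquad\text{and}\qquad\bigcap_{i<N}L_{i,x_i}=\{w_x\}.\tag{4}$$

A deterministic automaton for $L_{i,c}$ needs to store only the position within the current cell and a constant number of flags. It thus has $O(n)$ states. We view it as a database by reading $b$-transitions as $r_b$-assertions and labeling the accepting states with $A$.

For $i<N$ and $a<K$, define an example $e_{i,a}$. Its distinguished individual is labeled $A$. For each $c\ne a$, this individual has an $r_0$-edge to the initial state of a separate copy of the automaton for $L_{i,c}$. The example is positive for the target $A$ and has size $O(n^2)$. By (4), $y_x$ holds in $e_{i,a}$ iff $x_i\ne a$.

Each $e_{i,a}$ has probability $1/(2NK)$. The negative example $(\{r_0(b,b)\},b)$ has probability $1/2$.

**The sample.** Draw a sample $E$ of size $4nN$. For each $i$, the number of draws of the form $e_{i,a}$ is binomial with mean $2n$. It is zero with probability at most $\exp(-2n)$. It is at least $16n$ with probability at most $\binom{4nN}{16n}(2N)^{-16n}\le2^{-16n}$. So with probability $1-o(1)$, all $N$ of these numbers lie between $1$ and $K/2$, and the negative example is drawn. Assume that this is the case, and put

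$$U=\{A\}\cup\{y_x\mid x_i\ne a\text{ for all }e_{i,a}\in E\}.$$

Then $|U|>(K/2)^N$.

**The fittings.** We show that $V_{\mathcal O}(E)$ has the single block $U$ over $\top$.

Any database becomes a model of $\mathcal O$ if we add an unlabeled sink that is an $r_0$- and $r_1$-successor of every element, including itself. Hence fittings use only $A$, $r_0$ and $r_1$. Call an ELQ over these symbols *pruned* if each of its existential restrictions mentions $A$. A subconcept without $A$ is $\mathcal O$-equivalent to $\top$, so every fitting is $\mathcal O$-equivalent to a pruned ELQ. A match of a pruned ELQ cannot use the sink. Thus a pruned ELQ holds in an example w.r.t. $\mathcal O$ iff it holds without $\mathcal O$.

Let $\exists r.C$ be a conjunct of a pruned fitting. For every $i$, it holds in some example $e_{i,a}$. So $r=r_0$, and there is a value $x_i$ such that $C$ holds at the initial state of the automaton for $L_{i,x_i}$. Consider a path in the tree $C$ from the root to a node labeled $A$. Its word lies in all the languages $L_{i,x_i}$, and so equals $w_x$ by (4). Since every leaf of $C$ is labeled $A$, it follows that $C\equiv\exists w_x.A$. The conjunct is thus $y_x$. It holds in all positive examples, so it belongs to $U$.

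Every fitting is therefore $\mathcal O$-equivalent to $\bigsqcap S$ for some $S\subseteq U$. Such a conjunction fits iff $S\ne\emptyset$. Finally, for $y\in U$, we have $\bigsqcap S\sqsubseteq_{\mathcal O}y$ iff $y$ holds in $e(\bigsqcap S)$, because $y$ is pruned. This is the case iff $y\in S$. Hence $V_{\mathcal O}(E)$ has the required form.

**The error.** By Lemma 6, the algorithm returns $A$ with probability at most $1/|U|=o(1)$. Any other output is $\mathcal O$-equivalent to a conjunction that contains some $y_x$, and so fails in $e_{i,x_i}$ for all $i<N$. With probability $1-o(1)$, the error is thus at least $1/(2K)>1/(128n)$. ∎
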